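# Testing hypotheses on moments by improved estimators in a mixture with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wald-type tests on functional moments of the components of a mixture with known varying concentrations. The level theorem of Doronin and Maiboroda is extended to their test based on improved (monotonized) estimators, which they left unjustified. The limit law is found for arbitrary component distributions under second moments only. It can be non-Gaussian, and the true level can be close to one. For components without gaps, we give a necessary and sufficient condition for the $\chi^2$ threshold to be correct. For components with gaps, we give a valid bootstrap threshold. We also show that no choice of nonnegative weights preserves the $\sqrt N$-rate for all moment functions with finite variance.

## 1 Introduction

In a mixture with varying concentrations (MVC), each subject comes from one of $M$ subpopulations, and only the membership probabilities are available. The observations $\xi_j=\xi_{j;N}$, $j=1,\dots,N$, are independent, with distributions
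$$P_j=\sum_{m=1}^M p_j^mF_m. \tag{1}$$
The concentrations $p_j^m=p^m_{j;N}$ are known, and the components $F_m$ are not. For applications to genetic and survey data, see [7, 13].

The usual unbiased estimator of $F_m$ is a weighted empirical measure in which some weights are negative. It yields the *simple* moment estimators. For real-valued data it can be monotonized into a probability distribution [11, 12], which yields the *improved* estimators.

Doronin and Maiboroda [7] proposed a test for smooth hypotheses on functional moments, in three modifications. The modification (ss) uses only simple estimators, (si) uses improved ones in the covariance matrix, and (ii) uses improved ones throughout. Their main result, Theorem 5, gives the correct asymptotic level for (ss) and (si). It assumes moments of order $2+\delta$. For (si), the required consistency of the covariance estimator is obtained there under moments of order $4+\delta$ and restrictions on the shape of the moment functions. The modification (ii) had the smallest first-type error in their simulations, but was left without justification for lack of a limit law.

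We prove a level theorem for all three modifications under second moments, with atoms and unequal supports allowed (Theorem 4). The (si) test is valid for all square integrable moment functions. For the (ii) test and piecewise monotone moment functions, only two things can go wrong. One is a *gap*, that is, an interval charged by the mixture but not by the component. The other is a deterministic bias from the tails, which we compute up to $o(1)$. Theorem 5 corrects the test for gaps. Theorem 6 shows that no other choice of improved weights removes the difficulty in the tails.

The closest earlier results are due to Maiboroda and Kubaichuk [11, 12], who give sufficient conditions for improved estimators to behave asymptotically like simple ones. We claim no novelty for the most regular case of continuous, light-tailed components with a common support. Asymptotic normality of simple estimators under second moments is also known. It is stated in [14], where a jackknife covariance estimator is justified under moments of order $4+\delta$.

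Several ideas are borrowed from other problems. The directional derivative of a running maximum is familiar in queueing theory [15]. Non-Gaussian limits on flat regions occur for other monotonizations [6, 10]. Condition (5) below, and the need for centering when it fails, appear for the empirical Wasserstein distance in [3]. The use of the Efron–Stein inequality for such centered limits follows [4, 5]. The rescaled bootstrap is due to Dümbgen [8]; see also [9].

Section 2 describes the tests. Section 3 contains the limit theory of improved estimators, and Section 4 the results on tests. Examples are given in Section 5. All proofs are in the Appendix.

## 2 Problem setting

Let $\langle\cdot\rangle_N$ denote averaging over $j=1,\dots,N$, and let $\langle\cdot\rangle$ be its limit. Put
$$\Gamma_N=(\langle p^rp^s\rangle_N)_{r,s=1}^M,\qquad (a_j^1,\dots,a_j^M)=(p_j^1,\dots,p_j^M)\Gamma_N^{-1}.$$
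Fix $K\le M$. Throughout the paper we make the same assumption on the concentrations as [7].

**(P)** $\Gamma_N$ converges to a nonsingular matrix, and the limits $\alpha^{k,l}_{r,s}=\langle a^ka^lp^rp^s\rangle$ exist for $k,l\le K$ and $r,s\le M$.

Then the limits $\beta_r^{k,l}=\langle a^ka^lp^r\rangle$ exist, and $|a_j^m|\le A<\infty$ for large $N$. Also, $\langle a^mp^r\rangle_N=\mathbb 1\{m=r\}$ and $\langle a^m\rangle_N=1$. So
$$\hat F_m=\frac1N\sum_{j=1}^Na_j^m\delta_{\xi_j}$$
is an unbiased estimator of $F_m$ with total mass one. Put $H=M^{-1}\sum_mF_m$, so that $F_m\le MH$ and $P_j\le MH$.

The observations are real-valued unless stated otherwise. Let $\mathcal U$ consist of $\emptyset$, $\mathbb R$, and all half-lines $(-\infty,x)$ and $(-\infty,x]$. For a bounded function $G$ on $\mathcal U$, define
$$G^+(U)=\sup_{V\subset U}G(V),\qquad G^-(U)=\inf_{V\supset U}G(V),\qquad G^\pm=\operatorname{med}\{G^-,\tfrac12,G^+\}, \tag{2}$$
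where $V\in\mathcal U$ and inclusions are not strict. If $G$ is a finitely supported signed measure of mass one, then $G^\pm$ is a probability measure carried by the same points. The measure $\hat F_m^\pm$ is the improved estimator of [7]. We write $\bar h^m$, $\hat h^m$, and $\hat h^{m\pm}$ for the integrals of $h$ with respect to $F_m$, $\hat F_m$, and $\hat F_m^\pm$.

Let $g_1,\dots,g_K$ be vector-valued measurable functions. Stack $\bar g_1^1,\dots,\bar g_K^K$ into a vector $\bar g\in\mathbb R^d$, and define $\hat g_N$ and $\hat g_N^\pm$ in the same way. For a given $T:\mathbb R^d\to\mathbb R^L$, the hypothesis is
$$H_0:\ T(\bar g)=0.$$
Let $\Sigma$ be the matrix with blocks
$$\Sigma^{(k,l)}=\sum_r\beta_r^{k,l}\int g_kg_l^T\,dF_r-\sum_{r,s}\alpha_{r,s}^{k,l}\,\bar g_k^r(\bar g_l^s)^T,$$
and let $D=T'(\bar g)\Sigma T'(\bar g)^T$. The estimator $\hat D_N$ is obtained by replacing the limits by averages and the moments by estimators. The test rejects $H_0$ if
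$$\hat s_N=N\hat T_N^T\hat D_N^{-1}\hat T_N>q_\alpha, \tag{3}$$
where $q_\alpha$ is the $(1-\alpha)$-quantile of $\chi^2_L$. An undefined statistic is set to zero. The three modifications are as follows.

| Modification | $\hat T_N$ | Estimators in $\hat D_N$ |
|---|---|---|
| (ss) | $T(\hat g_N)$ | simple |
| (si) | $T(\hat g_N)$ | improved |
| (ii) | $T(\hat g_N^\pm)$ | improved |

## 3 Improved estimation of functional moments

Consistency needs no restriction on the shape of the moment function.

**Theorem 1.** *If $h\in L_1(H)$, then $\mathsf E|\hat h^{m\pm}-\bar h^m|\to0$ for all $m\le M$.*

To describe the limit law, equip $\mathcal U$ with the pseudometric $H(U\triangle V)$. Let $B=(B^1,\dots,B^K)$ be the continuous centered Gaussian process on $\mathcal U$ with
$$\operatorname{Cov}(B^k(U),B^l(V))=\sum_r\beta_r^{k,l}F_r(U\cap V)-\sum_{r,s}\alpha_{r,s}^{k,l}F_r(U)F_s(V).$$
Its existence is part of Lemma 1 below. For a continuous function $w$ on $\mathcal U$ and a fixed $m$, put
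$$w^\uparrow(U)=\max\{w(V):V\subset U,\ F_m(V)=F_m(U)\},$$
$$w^\downarrow(U)=\min\{w(V):V\supset U,\ F_m(V)=F_m(U)\},$$
$$\Psi_mw(U)=\begin{cases}w^\uparrow(U)&\text{if }F_m(U)<1/2,\\ \operatorname{med}\{w^\downarrow(U),0,w^\uparrow(U)\}&\text{if }F_m(U)=1/2,\\ w^\downarrow(U)&\text{if }F_m(U)>1/2.\end{cases} \tag{4}$$
An interval $I$, possibly a single point, is a *gap* of $F_m$ if $F_m(I)=0<H(I)$. If $F_m$ has no gaps, then $\Psi_mw=w$.

Let $\mathcal V$ be the class of differences of two nondecreasing functions from $L_2(H)$. Let $\mathcal V_1\subset\mathcal V$ be the class of differences of two nondecreasing functions satisfying
$$\int_0^\infty\sqrt{H\{|h|>t\}}\,dt<\infty. \tag{5}$$
Suppose that $h$ has bounded variation on a compact interval and is monotone on either side of it. Then $h\in\mathcal V$ if $h\in L_2(H)$, and $h\in\mathcal V_1$ if $h\in L_{2+\delta}(H)$.

The next two theorems are stated for nondecreasing $h$ and $m\le K$. They extend to $\mathcal V$ by taking differences. We denote
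$$U_t=\{x:h(x)\le t\}\in\mathcal U,\qquad b_N^m(h)=\sqrt N\,(\mathsf E\hat h^{m\pm}-\bar h^m).$$

**Theorem 2.** *Let $h\in L_2(H)$ be nondecreasing. Then the mean square limit*
$$\zeta_m^\pm(h)=-\lim_{c\to\infty}\int_{-c}^c\bigl(\Psi_mB^m(U_t)-\mathsf E\Psi_mB^m(U_t)\bigr)dt$$
*exists, and*
$$\sqrt N(\hat h^{m\pm}-\bar h^m)-b_N^m(h)\xrightarrow{d}\zeta_m^\pm(h),$$
*jointly for any finite set of pairs $(m,h)$. If $F_m$ has no gaps, then*
$$\sqrt N(\hat h^{m\pm}-\hat h^m)-b_N^m(h)\xrightarrow{P}0.$$

The last assertion requires the absence of gaps if the concentrations are bounded away from zero. Indeed, for a gap $I$, the variable $\sqrt N\hat F_m(I)$ then has a normal limit with variance
$$\sum_{r,s}\alpha^{m,m}_{r,s}F_r(I)(1-F_s(I))\ge\sum_r\alpha_{r,m}^{m,m}F_r(I)>0. \tag{6}$$
On the other hand, $\sqrt N\hat F_m^\pm(I)$ is nonnegative, and its expectation is bounded by Theorem 3(I) below.

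We now compute the bias. Let $W$ be a standard Wiener process, and let $S_N=N^{-1}\sum_j(a_j^m)^2P_j$. For $U\in\mathcal U$, put
$$\rho_N(U)=\mathbb 1\{NH(U)\ge1\}\ \mathsf E\sup_{V\subset U}\bigl\{W(S_N(U\setminus V))-\sqrt NF_m(U\setminus V)\bigr\},$$
$$\ell_N(U)=\mathbb 1\{NH(U)\ge1,\ NF_m(U)^2\le H(U)\}\sqrt{2S_N(U)/\pi}.$$
For right half-lines, these quantities are defined by reflection.

We say that $F_m$ has *regular tails* if $dF_m/dH$ is within constant factors of a nondecreasing function on some left half-line of positive $H$-measure, and within constant factors of a nonincreasing function on some right half-line of positive $H$-measure.

**Theorem 3.** *Let $h\in L_2(H)$ be nondecreasing.*

*(I) Always $b_N^m(h)=O(\log N)$. If (5) holds, then*
$$b_N^m(h)\to-\int_{\mathbb R}\mathsf E\Psi_mB^m(U_t)\,dt.$$
*This limit is finite, and it is zero if $F_m$ has no gaps.*

*(II) If $F_m$ has no gaps, then*
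$$b_N^m(h)=\int_0^\infty\rho_N(U_t^c)\,dt-\int_{-\infty}^0\rho_N(U_t)\,dt+o(1). \tag{7}$$

*(III) If, in addition, $H$ has no atoms and $F_m$ has regular tails, then (7) holds with $\ell_N$ in place of $\rho_N$.*

So the bias comes from the part of a tail that contains observations but in which the mass of $F_m$ is below the noise level.

## 4 Construction and level of the tests

Let $b_N$ and $\zeta^\pm$ be the vectors formed from $b_N^k(h)$ and $\zeta_k^\pm(h)$, where $h$ runs over the coordinates of $g_k$, $k=1,\dots,K$. Put
$$\tau_N=D^{-1/2}T'(\bar g)b_N,\qquad Y=D^{-1/2}T'(\bar g)\zeta^\pm.$$
The following is our main result.

**Theorem 4.** *Assume that all $g_k$ belong to $L_2(H)$, that $T$ is continuously differentiable near $\bar g$, that $D$ is nonsingular, and that $H_0$ holds.*

*(I) The rejection probabilities of the (ss) and (si) tests tend to $\alpha$.*

*(II) Let the coordinates of all $g_k$ belong to $\mathcal V$. If $b_N$ is unbounded, let $T$ be twice continuously differentiable near $\bar g$. Then the (ii) statistic satisfies*
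$$\hat s_N\xrightarrow{d}|Y+\tau|^2$$
*along every subsequence on which $\tau_N\to\tau$. Along every subsequence on which $|\tau_N|\to\infty$, it tends to infinity in probability.*

*(III) If, in addition, $F_1,\dots,F_K$ have no gaps, then*
$$\mathsf P\{\text{(ii) rejects }H_0\}=\mathsf P\{\chi^2_L(|\tau_N|^2)>q_\alpha\}+o(1),$$
*where $\chi_L^2(\cdot)$ is the noncentral $\chi^2$ variable. Hence the (ii) test has asymptotic level $\alpha$ if and only if $T'(\bar g)b_N\to0$. This is so whenever the coordinates of all $g_k$ belong to $\mathcal V_1$.*

Part (I) applies to data in any measurable space. One replaces $\xi_j$ by the image of $(g_1(\xi_j),\dots,g_K(\xi_j))$ under a Borel isomorphism $\mathbb R^d\to\mathbb R$. The $g_k$ are Borel functions of the new observations, and no more is required.

When gaps are possible, the threshold in (3) has to be changed. Choose $\varepsilon_N\to0$ with $\sqrt N\varepsilon_N\to\infty$. Given the data, draw independent $\xi_j^*$ from $\sum_mp_j^m\hat F_m^\pm$, and compute the weighted empirical measures $\hat F_m^*$ from them. Put $Z_N^{*m}=\sqrt N(\hat F_m^*-\hat F_m^\pm)$. Let $\zeta_N^*$ be the vector with blocks
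$$\varepsilon_N^{-1}\int g_k\,d\bigl[(\hat F_k^\pm+\varepsilon_NZ_N^{*k})^\pm-\hat F_k^\pm\bigr],\qquad k=1,\dots,K.$$
Let $q_N^*$ be the conditional $(1-\alpha)$-quantile of $|\hat D_N^{-1/2}T'(\hat g_N^\pm)\zeta_N^*|^2$. Denote by $T_k'$ the derivative of $T$ with respect to the $k$th block of its argument.

**Theorem 5.** *Let the general assumptions of Theorem 4 hold, and let the coordinates of all $g_k$ belong to $\mathcal V_1$. Put $Q=|Y+\lim\tau_N|^2$. Then, for the (ii) statistic and every $q_0>0$,*
$$\mathsf P\{\hat s_N>\max(q_N^*,q_0)\}\to\min\{\alpha,\mathsf P(Q>q_0)\}.$$
*Suppose also that, for some $k$, the function $T_k'(\bar g)g_k$ is not $F_k$-a.s. constant and no gap of $F_k$ has $F_k$-mass $1/2$ on each side. Then*
$$\mathsf P\{\hat s_N>q_N^*\}\to\alpha.$$

The simple estimator is asymptotically normal for every $h\in L_2(H)$. One may hope that some improvement other than (2) shares this property. None does, even without gaps, as long as its weights do not depend on $h$.

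**Theorem 6.** *Let $M=2$ and $\inf_{j,N}p_{j;N}^2>0$. Let $\tilde F_N$ be any estimators of $F_1$ whose values are probability measures carried by the sample. Then there are $F_1,F_2$ with common support $\{0,1,2,\dots\}$ and a nondecreasing $h\in L_2(H)$ such that*
$$\sqrt N\Bigl(\int h\,d\tilde F_N-\bar h^1\Bigr)$$
*is not bounded in probability.*

## 5 Examples

**Example 1.** Normal components have no gaps, and polynomials belong to $\mathcal V_1$. So Theorem 4(III) justifies the (ii) test in the experiments of [7]. For data with finitely many values, it justifies the test if each tested component charges every value that can occur.

In the next two examples, $M=K=2$ and the concentrations are bounded away from zero. We test the equality of the two means, and both means are zero. Here
$$D=\lim N^{-1}\sum_j(a_j^1-a_j^2)^2\operatorname{Var}\xi_j>0.$$

**Example 2 (tails).** Let $F_1,F_2$ have positive continuous densities, both of order $e^{-x}$ as $x\to+\infty$. As $x\to-\infty$, let
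$$f_1(x)\asymp|x|^{-\nu-1},\qquad f_2(x)\sim2\kappa|x|^{-3}(\log|x|)^{-2\gamma},\qquad \nu>2,\quad \gamma>1/2,\quad\kappa>0.$$
The variances are finite, there are no gaps, and the tails are regular. Apply Theorem 3(III) with $h(x)=x$.

In a tail where $dF_m/dH\asymp1$, the integrand is $O(N^{-1/2})$ on a set of length $o(\sqrt N)$ and zero elsewhere. So only the left tail of $F_1$ contributes. There, the indicator in $\ell_N(U_t)$ selects $|t|$ between $N^{1/(2\nu-2)+o(1)}$ and $N^{1/2+o(1)}$, and in this range
$$S_N(U_t)\sim\beta_2^{1,1}\kappa\, t^{-2}(\log|t|)^{-2\gamma}.$$
Integrating and using Theorem 4(III), we obtain
$$\lim\mathsf P\{\text{(ii) rejects }H_0\}=\begin{cases}\alpha&\text{if }\gamma>1,\\[2pt] \mathsf P\Bigl\{\chi_1^2\Bigl(\dfrac{2\beta_2^{1,1}\kappa}{\pi D}\log^2(\nu-1)\Bigr)>q_\alpha\Bigr\}&\text{if }\gamma=1,\\[2pt] 1&\text{if }1/2<\gamma<1.\end{cases}$$
In this family, the (ii) test is valid exactly when (5) holds. The (si) test is valid in all three cases.

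**Example 3 (a gap).** Let $F_1$ be uniform on $[-1,1]$, and let $F_2=(F_1+G_R)/2$. Here $G_R$ has density $\frac14|x|^{-3}(\log|x|)^{-2}$ on $[-R,-e]$. Its remaining mass is spread uniformly over a subinterval of $[-1,1]$, chosen to make the mean zero. The data are bounded, so all moment assumptions of [7] hold.

The component $F_2$ has no gaps, so its limit bias is zero. For $F_1$, we have $\Psi_1B^1(U_t)=B^1(U_t)$ if $t>-1$, and $\Psi_1B^1(U_t)\ge\max\{B^1(U_t),0\}$ if $t<-1$. By (6) and Theorem 3(I),
$$-\lim_Nb_N^1\ge c\int_{-\infty}^{-1}\sqrt{G_R(U_t)}\,dt$$
with $c>0$ independent of $R$. The right-hand side tends to infinity with $R$. Meanwhile, $D$ stays between two positive constants, and $\mathsf EY^2$ stays bounded by Lemma 3 below. So, for large $R$, the asymptotic first-type error of the (ii) test is arbitrarily close to one. With the threshold $q_N^*$, it equals $\alpha$ for every $R$.

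## 6 Concluding remarks

The (si) modification, recommended in [7] on the basis of simulations, needs nothing beyond second moments. The (ii) modification is reliable when there are no gaps and (5) holds, and a bootstrap threshold removes the first restriction. Our results for (ii) concern moment functions from $\mathcal V$ and fixed component distributions. Uniformity over distributions and finite-sample accuracy are not studied here.

## A Appendix

We omit the index $m$ when possible. Put $Z_N^m=\sqrt N(\hat F_m-F_m)$. For an interval $I$, let $\Omega_N(I)$ be the supremum of $|Z_N(J)|$ over intervals $J\subset I$. Let $\nu_N=N^{-1}\sum_j\delta_{\xi_j}$, so that $\mathsf E\nu_N\le MH$. The supremum norm on $\mathcal U$ is denoted by $\|\cdot\|$. In the lemmas, the constants $C$ depend only on $A$ and $M$.

The transform (2) commutes with the reflection $x\mapsto-x$, so it is enough to treat left tails. The space $\mathcal U$ is compact, since every sequence in it has a monotone subsequence. By cutting at quantiles, any $U\in\mathcal U$ can be split into at most $2n$ intervals, each of which is either a point or has $H$-measure at most $H(U)/n$. We call this an *$n$-partition* of $U$.

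**Lemma 1.** *(a) For every interval $I$,*
$$\mathsf E\Omega_N(I)^2\le CH(I),\qquad \mathsf E\Omega_N(I)^4\le C\bigl(H(I)^2+H(I)/N\bigr).$$
*(b) $(Z_N^1,\dots,Z_N^K)$ converges weakly to $B$ in the supremum norm. This remains true if the components depend on $N$ and converge to $F_1,\dots,F_M$ uniformly on $\mathcal U$.*

*Proof.* (a) Symmetrize with independent random signs [18, Lemma 2.3.6] and condition on the data. A sum over $\xi_j\in J$ is a difference of two partial sums along the ordered observations in $I$. The Doob and Khintchine inequalities give $\mathsf E\Omega_N(I)^q\le C\,\mathsf E\nu_N(I)^{q/2}$ for $q=2,4$, which implies (a).

(b) Finite-dimensional distributions converge by the CLT for bounded summands. Take an $n$-partition of $\mathbb R$ for the limit measure $H$, and let $I_i$ be its pieces that are not points. By (a),
$$\limsup_N\mathsf E\max_i\Omega_N(I_i)^4\le C/n.$$
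This is the finite partition criterion for asymptotic tightness [18, Theorems 1.5.4 and 1.5.6]. A tight Gaussian limit is continuous in its standard deviation pseudometric [18, Example 1.5.10], which here is at most $C\sqrt{H(U\triangle V)}$. ∎

For a probability measure $G$ and $\varepsilon>0$, put
$$\Psi_{G,\varepsilon}w=\varepsilon^{-1}\bigl[(G+\varepsilon w)^\pm-G\bigr].$$
In particular, $\sqrt N(\hat F^\pm-F)=\Psi_{F,1/\sqrt N}Z_N$.

**Lemma 2.** *(a) $\Psi_{G,\varepsilon}0=0$ and $\|\Psi_{G,\varepsilon}w-\Psi_{G,\varepsilon}w'\|\le\|w-w'\|$.*

*(b) If $G(U)\le1/2$, then $|\Psi_{G,\varepsilon}w(U)|\le\sup_{V\subset U}|w(V)|$.*

*(c) If $w$ is continuous, $\|w_N-w\|\to0$, and $\varepsilon_N\to0$, then $\Psi_{F_m,\varepsilon_N}w_N(U)\to\Psi_mw(U)$ for every $U$.*

*Proof.* Part (a) holds because suprema, infima, and medians are nonexpansive. Part (b) follows from
$$\min\{G(U)+\varepsilon w(U),\tfrac12\}\le(G+\varepsilon w)^\pm(U)\le G(U)+\varepsilon\sup_{V\subset U}w(V).$$
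In (c), we may take $w_N=w$ by (a). The number $\Psi_{F,\varepsilon}w(U)$ is the median of
$$\inf_{V\supset U}\Bigl\{w(V)+\frac{F(V\setminus U)}\varepsilon\Bigr\},\qquad\frac{1/2-F(U)}\varepsilon,\qquad\sup_{V\subset U}\Bigl\{w(V)-\frac{F(U\setminus V)}\varepsilon\Bigr\}.$$
By compactness and the continuity of $w$ and $F$, the outer terms tend to $w^\downarrow(U)$ and $w^\uparrow(U)$. The middle term tends to $+\infty$, $0$, or $-\infty$ in the three cases of (4). ∎

If $F(U)>1/2$, then $H(U)>1/(2M)$. So Lemmas 1(a) and 2(a,b), together with reflection, give
$$\mathsf E|\Psi_{F,\varepsilon}Z_N(U)|\le C\sqrt{\min\{H(U),H(U^c)\}}\qquad\text{for all }U\text{ and }\varepsilon. \tag{8}$$

*Proof of Theorem 1.* Let $U=(-\infty,x)$ and $V=(-\infty,x]$. The jumps of $\hat F^+$ and $\hat F^-$ at $x$ are $(\hat F(V)-\hat F^+(U))_+$ and $(\hat F^-(V)-\hat F(U))_+$. Both are at most $(\hat F\{x\})_+$. The same is then true for the jump of the median. Hence, as measures,
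$$0\le\hat F^\pm\le A\nu_N. \tag{9}$$
Let $h_0$ be a finite linear combination of indicators of half-lines. By (8), the assertion holds for $h_0$. By (9),
$$\mathsf E\int|h-h_0|\,d(\hat F^\pm+F)\le(A+1)M\int|h-h_0|\,dH.$$
Such functions $h_0$ are dense in $L_1(H)$. ∎

**Lemma 3.** *If $h$ is nondecreasing, then $N\operatorname{Var}\hat h^\pm\le C\int h^2dH$.*

*Proof.* By splitting $h$ into $\min(h,0)$ and $\max(h,0)$ and reflecting, we may assume that $h\le0$. Then
$$\hat h^\pm=-\int_{-\infty}^0\hat F^\pm(U_t)\,dt.$$
Replace $\xi_j$ by an independent copy $\xi_j'$. Each value $\hat F^\pm(U)$ changes by at most $A/N$.

There is no change at all if $\xi_j,\xi_j'\notin U$ and $\hat F(U)\le1/2$. Indeed, for both samples we then have $\hat F^-(U)\le1/2$, so that $\hat F^\pm(U)=\min\{\hat F^+(U),1/2\}$. This value depends only on the observations in $U$.

Since $\mathbb 1\{\hat F(U)>1/2\}\le2A\nu_N(U)$, integration over $t$ shows that $\hat h^\pm$ changes by at most
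$$\frac AN\Bigl(|h(\xi_j)|+|h(\xi_j')|+2A\int|h|\,d\nu_N\Bigr).$$
By the Efron–Stein inequality, the variance is at most half the sum over $j$ of the expected squared changes. Each of these is at most $CN^{-2}\int h^2dH$. ∎

*Proof of Theorem 2.* Let $h_c=\max\{-c,\min(h,c)\}$. Then
$$\sqrt N(\hat h_c^\pm-\bar h_c)=-\int_{-c}^c\Psi_{F,1/\sqrt N}Z_N(U_t)\,dt\xrightarrow{d}-\int_{-c}^c\Psi_mB^m(U_t)\,dt.$$
This follows from Lemmas 1(b) and 2, bounded convergence, and the extended continuous mapping theorem [18, Theorem 1.11.1]. The left-hand side is bounded in absolute value by $2c\|Z_N\|$. It is therefore uniformly integrable, and the expectations converge too.

Put $X_N(h)=\sqrt N(\hat h^\pm-\mathsf E\hat h^\pm)$. This is linear in $h$, and we have shown that $X_N(h_c)\xrightarrow{d}\zeta^\pm(h_c)$. The argument gives joint convergence for finitely many $m$, $h$, and $c$.

For $c'>c$, the functions $h-h_c$ and $h_{c'}-h_c$ are nondecreasing. Lemma 3 and Fatou's lemma give
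$$\mathsf E\bigl(X_N(h)-X_N(h_c)\bigr)^2\le C\int(h-h_c)^2dH,$$
$$\mathsf E\bigl(\zeta^\pm(h_{c'})-\zeta^\pm(h_c)\bigr)^2\le C\int(h_{c'}-h_c)^2dH.$$
Both bounds vanish as $c\to\infty$. So $\zeta^\pm(h)$ exists, and the joint convergence $X_N(h)\xrightarrow{d}\zeta^\pm(h)$ follows by the standard approximation argument [1, Theorem 3.2].

The same reasoning applies jointly to $\sqrt N(\hat h-\bar h)$, with $B^m$ in place of $\Psi_mB^m$. Without gaps, the two limits are the same random variable, so the difference tends to zero in probability. ∎

Put $r_N(U)=\sqrt N(\mathsf E\hat F^\pm(U)-F(U))$.

**Lemma 4.** *If $F(U)\le1/4$ and $u=H(U)\ge1/N$, then*
$$|r_N(U)-\rho_N(U)|\le C\sqrt u\,\epsilon^{1/8},\qquad\text{where }\epsilon=\max\{u,(Nu)^{-1}\}.$$

*Proof.* We have
$$0\le\sqrt N(\hat F^+-\hat F^\pm)(U)\le\sqrt N\bigl(\hat F^+(U)-\tfrac12\bigr)_+\le\bigl(\Omega_N(U)-\sqrt N/4\bigr)_+\le\Omega_N(U)^2/\sqrt N.$$
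So, with an error of at most $Cu/\sqrt N$, we can replace $r_N(U)$ by
$$\sqrt N\,\mathsf E(\hat F^+-\hat F)(U)=\mathsf E\sup_{V\subset U}\bigl\{-Z_N(U\setminus V)-\sqrt NF(U\setminus V)\bigr\}. \tag{10}$$

Take an $n$-partition of $U$ with $n=\lceil1/\epsilon\rceil\le2Nu$. Let $V_i$ be the unions of its first $i$ pieces, $i\ge0$, and put $J_i=U\setminus V_i$. Enlarging $V$ to the nearest $V_i$ does not increase $F(U\setminus V)$. It changes $Z_N(U\setminus V)$ by at most the maximum of $\Omega_N(I)$ over the pieces $I$ that are not points. By Lemma 1(a), the expectation of this maximum is at most
$$C(u^2/n+u/N)^{1/4}\le C\sqrt u\,\epsilon^{1/4}.$$
Since $S_N\le CH$, the same bound holds for the Wiener process in $\rho_N(U)$. It remains to compare the expected maxima over the $V_i$.

We use Lindeberg's replacement method with the smooth maximum, as in [2]. Put
$$f(z)=\lambda^{-1}\log\sum_i\exp\bigl\{\lambda(z_i-\sqrt NF(J_i))\bigr\}.$$
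It differs from $\max_i(z_i-\sqrt NF(J_i))$ by at most $\lambda^{-1}\log(2n+1)$. The sums of the absolute values of its second and third partial derivatives are at most $2\lambda$ and $6\lambda^2$, respectively.

With independent Wiener processes $W_j$, consider the centered vectors
$$X_j=-\frac{a_j}{\sqrt N}\bigl(\mathbb 1\{\xi_j\in J_i\}-P_j(J_i)\bigr)_i,\qquad X_j'=\frac{a_j}{\sqrt N}\bigl(W_j(P_j(J_i))\bigr)_i.$$
Then $\sum_jX_j=(-Z_N(J_i))_i$. Since the $J_i$ are nested, $\sum_jX'_j$ is distributed as $(W(S_N(J_i)))_i$. The covariances of $X_j$ and $X'_j$ differ entrywise by at most $Cu^2/N$. The third moments of their maximum norms are at most $CuN^{-3/2}$.

Replace the $X_j$ by the $X_j'$ one at a time and use Taylor's formula. The expected maxima differ by at most
$$C\bigl(\lambda u^2+\lambda^2uN^{-1/2}+\lambda^{-1}\log(2n+1)\bigr).$$
For $\lambda=u^{-1/2}\epsilon^{-1/6}$, this is at most
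$$C\sqrt u\,\bigl(\epsilon^{5/6}+\epsilon^{1/6}+\epsilon^{1/6}\log(5/\epsilon)\bigr)\le C\sqrt u\,\epsilon^{1/8}.\qquad∎$$

*Proof of Theorem 3.* **Part (I).** By Fubini's theorem, $b_N(h)=-\int_{\mathbb R}r_N(U_t)\,dt$. By (8) and (9),
$$|r_N(U)|\le C\min\bigl\{\sqrt{H(U)},\sqrt NH(U)\bigr\}, \tag{11}$$
and the same bound holds with $H(U^c)$ in place of $H(U)$. Chebyshev's inequality gives
$$|b_N(h)|\le C+C\int_1^\infty\min\{t^{-1},\sqrt Nt^{-2}\}\,dt=O(\log N).$$
As in the proof of Theorem 2, $r_N(U)\to\mathsf E\Psi_mB^m(U)$ for every $U$. Under (5), the bound (11) permits dominated convergence. Without gaps, $\mathsf E\Psi_mB^m=\mathsf EB^m=0$.

**Part (II).** Put
$$u(t)=H(U_t),\qquad\omega=\omega(c)=\sup_{t\le-c}|t|\sqrt{u(t)}.$$
Since $h\in L_2(H)$, we have $\omega\to0$ as $c\to\infty$. Take $c\ge1$ so large that $F(U_{-c})\le1/4$ and $\omega\le1$.

For $t\le-c$, use (11) where $u(t)<1/N$ and Lemma 4 elsewhere. In the second case $|t|\le\omega\sqrt N$. Hence $\int_{-\infty}^{-c}|r_N-\rho_N|(U_t)\,dt$ is at most a constant times
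$$\sqrt N\int_0^\infty\min\Bigl\{\frac1N,\frac{\omega^2}{t^2}\Bigr\}dt+\int_c^\infty\Bigl(\frac\omega t\Bigr)^{5/4}dt+N^{-1/8}\int_0^{\omega\sqrt N}\Bigl(\frac\omega t\Bigr)^{3/4}dt\le10\,\omega.$$

On $[-c,0]$, both $r_N(U_t)$ and $\rho_N(U_t)$ are bounded and tend to zero. For $r_N$, this was shown in Part (I). For $\rho_N$, fix $\delta>0$. By compactness and the absence of gaps, $F(U\setminus V)$ is bounded away from zero on $\{V\subset U:H(U\setminus V)\ge\delta\}$. Therefore $\limsup_N\rho_N(U)\le C\sqrt\delta$.

Letting first $N\to\infty$ and then $c\to\infty$, and treating $t>0$ by reflection, we get (7).

**Part (III).** On $[-c,0]$, $\ell_N(U_t)$ is bounded and tends to zero because there are no gaps. So it suffices to bound $\int_{-\infty}^{-c}|\rho_N-\ell_N|(U_t)\,dt$ by $C\omega$ for large $c$. Only $t$ with $u(t)\ge1/N$ matter.

Let $V\subset U=U_t$. Averaging the monotone function from the definition of regular tails gives
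$$\frac{F(V)}{H(V)}\le C\frac{F(U)}{H(U)},\qquad\frac{F(U)}{H(U)}\le C\frac{F(U\setminus V)}{H(U\setminus V)} \tag{12}$$
whenever the denominators are positive. Put $\theta(t)=\sqrt NF(U_t)/\sqrt{u(t)}>0$.

Let $\theta\le1$. Since $H$ has no atoms, $S_N(U\setminus V)$ takes all values in $[0,S_N(U)]$. The expected maximum of $W$ on this interval is $\sqrt{2S_N(U)/\pi}$. So $|\rho_N-\ell_N|\le\sqrt NF(U)=\theta\sqrt u$.

Let $\theta>1$. Then $\ell_N=0$, and (12) gives $\sqrt NF(U\setminus V)\ge\mu S_N(U\setminus V)$ with $\mu=\theta/(C\sqrt u)$. So
$$\rho_N\le\mathsf E\sup_{v\ge0}(W(v)-\mu v)=\frac1{2\mu}\le\frac{C\sqrt u}\theta.$$

Thus the integrand is at most $C2^{-|i|}\sqrt u$ on the set $E_i=\{t\le-c:2^i\le\theta(t)<2^{i+1}\}$, $i\in\mathbb Z$. For $t'\le t$, (12) gives
$$\theta(t')/\theta(t)\le C\sqrt{u(t')/u(t)}.$$
Hence $\sup_{E_i}u\le C\inf_{E_i}u$. The Lebesgue measure of $E_i$ is at most $\omega/\sqrt{\inf_{E_i}u}$, so $\int_{E_i}\sqrt u\,dt\le C\omega$. Summation over $i$ completes the proof. ∎

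*Proof of Theorem 4.* All products of coordinates of the $g_k$ belong to $L_1(H)$. Their improved estimators are consistent by Theorem 1. The same density argument applies to the simple estimators, since $|\hat F_m|\le A\nu_N$. So $\hat D_N\xrightarrow{P}D$ in all three modifications.

The weights are bounded and $P_j\le MH$, so the Lindeberg condition holds and $\sqrt N(\hat g_N-\bar g)\xrightarrow{d}N(0,\Sigma)$. The delta method gives (I).

By Theorem 2, $\sqrt N(\hat g_N^\pm-\bar g)-b_N\xrightarrow{d}\zeta^\pm$. Expand $\sqrt N\,T(\hat g_N^\pm)$ to first order at $\bar g$. The remainder is $o_P(1)$ if $b_N$ is bounded. Otherwise it is $O_P(N^{-1/2}\log^2N)$ by Theorem 3(I). Therefore
$$\hat s_N=|Y_N+\tau_N|^2(1+o_P(1)),\qquad Y_N\xrightarrow{d}Y,$$
which proves (II).

Without gaps, the last assertion of Theorem 2 shows that $Y$ is standard normal in $\mathbb R^L$. Every subsequence contains a further one of one of the two types in (II). This gives the formula in (III). The criterion follows because the noncentral $\chi^2$ tail increases strictly with the noncentrality. The assertion on $\mathcal V_1$ follows from Theorem 3(I). ∎

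*Proof of Theorem 5.* For $w=(w^1,\dots,w^K)$, let $\Phi(w)$ be the vector formed from the integrals $-\int_{\mathbb R}\Psi_kw^k(U_t)\,dt$ in the same way as $\zeta^\pm$. By (5), (8), and Fatou's lemma, these integrals converge absolutely for $w=B$, almost surely. By Theorems 3(I) and 4(II),
$$\hat s_N\xrightarrow{d}Q=\phi(B)^2,\qquad\text{where }\phi(w)=|D^{-1/2}T'(\bar g)\Phi(w)|.$$

**Step 1: the bootstrap law.** We have $v_N^m=(\hat F_m^\pm-F_m)/\varepsilon_N\to0$ uniformly on $\mathcal U$, in probability. Passing to subsequences, we may assume that this holds almost surely. The bootstrap sample follows model (1) with components $\hat F_m^\pm$. By Lemma 1(b), $Z_N^*$ converges weakly to $B$ conditionally on the data. Moreover,
$$\Psi_{\hat F^\pm,\varepsilon_N}Z_N^*=\Psi_{F,\varepsilon_N}(Z_N^*+v_N)-v_N.$$
The coordinates of $\zeta_N^*$ are formed from the integrals $-\int\Psi_{\hat F^\pm,\varepsilon_N}Z_N^*(U_t)\,dt$. By Lemma 2(c), their parts over $[-c,c]$ converge conditionally to the corresponding parts of $\Phi(B)$.

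Apply (8) to the bootstrap model, and then use (9) and Jensen's inequality. This gives the unconditional bound
$$\mathsf E|\Psi_{\hat F^\pm,\varepsilon_N}Z_N^*(U)|\le C\sqrt{\min\{H(U),H(U^c)\}}.$$
By (5), the parts over $|t|>c$ tend to zero in mean as $c\to\infty$, uniformly in $N$. So the conditional law of $|\hat D_N^{-1/2}T'(\hat g_N^\pm)\zeta_N^*|^2$ converges weakly, in probability, to the law of $Q$.

**Step 2: $Q$ has no positive atoms.** Let $\mathbb B$ be the Banach space of continuous $w:\mathcal U\to\mathbb R^K$ with finite norm
$$\|w\|+\sum_h\Bigl(\int_{-\infty}^0\sup_{V\subset U_t}|w(V)|\,dt+\int_0^\infty\sup_{V\supset U_t}|w(V)|\,dt\Bigr).$$
The sum is over the nondecreasing functions that make up the $g_k$. The maps $w\mapsto w(\cdot\cap U_t)$ and $w\mapsto w(\cdot\cup U_t)$, together with the identity, embed $\mathbb B$ isometrically into a finite sum of $C(\mathcal U;\mathbb R^K)$ and $L_1$-spaces with values in it. So $\mathbb B$ is separable.

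By Lemma 1 and (5), $B$ is a Gaussian element of $\mathbb B$. Replace $\mathbb B$ by the support of $B$, in which the Cameron–Martin space is dense. The function $\phi$ is Lipschitz and positively homogeneous on $\mathbb B$.

We use two facts.

1. A real Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere with respect to every nondegenerate Gaussian measure [16].
2. If $v\ne0$ is a Cameron–Martin vector, then $B=zv+B'$, where $z$ is a nondegenerate normal variable independent of $B'$. So a Borel set is null if it meets every line parallel to $v$ in an at most countable set.

Choose Cameron–Martin vectors $v_1,v_2,\dots$ dense in $\mathbb B$, and fix $q>0$. At a differentiability point $w$ with $\phi(w)=q$, homogeneity gives $\phi'(w)w=q$. Hence $\phi'(w)v_i\ne0$ for some $i$. For each $i$, such points are isolated on every line parallel to $v_i$. Thus $\mathsf P\{\phi(B)=q\}=0$.

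**Step 3: the level.** Let $q^-\le q^+$ be the smallest and the largest $(1-\alpha)$-quantiles of $Q$. By Step 1, $q_N^*\in[q^--\delta,q^++\delta]$ with probability tending to one, for every $\delta>0$. By Step 2,
$$\mathsf P\{Q\ge\max(q^-,q_0)\}=\mathsf P\{Q>\max(q^+,q_0)\}=\min\{\alpha,\mathsf P(Q>q_0)\}.$$
This proves the first assertion. The same argument works with $q_0=0$ if $\mathsf P(Q=0)=0$, which we now verify under the additional assumption.

Choose a bounded $\psi$ with $\int\psi\,dF_k=0$ and $y=T_k'(\bar g)\int g_k\psi\,dF_k\ne0$. Put $v^k(U)=\int_U\psi\,dF_k$ and $v^l=0$ for $l\ne k$. The variables
$$N^{-1/2}\sum_j\psi(\xi_j)\frac{d(p_j^kF_k)}{dP_j}(\xi_j)$$
have bounded variances, and their covariance with $Z_N^l(U)$ equals $v^l(U)$. By the Cauchy–Schwarz inequality, every finite linear combination of values of $v$ is bounded by a constant times the standard deviation of the same combination of values of $B$. So $v$ is a Cameron–Martin vector.

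The function $v^k$ is constant on the level sets of $F_k$ in $\mathcal U$, and $F_k$ has no gap at level $1/2$. Therefore $\Psi_k(w^k+zv^k)=\Psi_kw^k+zv^k$ for all real $z$, and
$$T'(\bar g)\Phi(w+zv)=T'(\bar g)\Phi(w)+zy.$$
Thus $\phi$ vanishes at most once on each line parallel to $v$, and $\mathsf P(Q=0)=0$. ∎

*Proof of Theorem 6.* Split $\{1,2,\dots\}$ into consecutive blocks $\mathcal K_i$ of sizes $i=1,2,\dots$, and put $N_i=2^{4+\max\mathcal K_i}$. Let $F_2\{x\}=2^{-x-1}$ for $x\ge0$. For a sequence $\sigma$ with $\sigma_x\in\{1,1/(i+1)\}$ when $x\in\mathcal K_i$, put
$$F_1\{x\}=\sigma_x2^{-x/2}N_i^{-1/2}\le2^{-x-2},\qquad x\in\mathcal K_i,$$
and place the remaining mass at $0$. Then $H\{x\}\asymp2^{-x}$.

Suppose that $X_N(h)=\sqrt N(\int h\,d\tilde F_N-\bar h^1)$ is bounded in probability for every $\sigma$ and every nondecreasing $h\in L_2(H)$. We derive a contradiction.

For any $h\in L_2(H)$, put $v(x)=\sum_{1\le y\le x}|h(y)-h(y-1)|$. Both $v$ and $v-h$ are nondecreasing, and
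$$2^{-x/2}v(x)\le2\sum_{y\le x}2^{-(x-y)/2}\,2^{-y/2}|h(y)|.$$
By Young's convolution inequality, $v\in L_2(H)$. So $X_N(h)$ is bounded in probability for all $h\in L_2(H)$.

Each map $h\mapsto X_N(h)$ is linear and continuous in probability, since $\tilde F_N$ has finite support. A pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is equicontinuous [17, Theorem 2.6]. So, for each $\sigma$, $X_N(h)$ is bounded in probability uniformly over $N$ and over $h$ in bounded subsets of $L_2(H)$.

Put $y_x=2^{x/2}\sqrt{N_i}\,\tilde F_{N_i}\{x\}\ge0$ for $x\in\mathcal K_i$. Taking $h=i^{-1/2}\sum_{x\in\mathcal K_i}c_x2^{x/2}\mathbb 1_{\{x\}}$, we get
$$\sum_{x\in\mathcal K_i}c_x(y_x-\sigma_x)=O_P(\sqrt i)$$
uniformly over nonrandom coefficients with $|c_x|\le1$.

Let $\mathcal S_i=\{x\in\mathcal K_i:\sigma_x=1\}$. Choose for $c$ the indicator of $\mathcal S_i$, then the indicator of its complement, and then independent random signs. In the last case use the Paley–Zygmund inequality conditionally on the data. We obtain
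$$\sum_{\mathcal S_i}y_x=|\mathcal S_i|+O_P(\sqrt i),\qquad\sum_{\mathcal K_i\setminus\mathcal S_i}y_x=O_P(\sqrt i),\qquad\sum_{\mathcal K_i}y_x^2=O_P(i). \tag{13}$$

Now let the $\sigma_x$ be independent, each taking its two values with probability $1/2$. By dominated convergence, (13) also holds under the joint law of $\sigma$ and the data. Since $y_x\ge0$, the second relation implies
$$\frac1i\sum_{x\in\mathcal K_i}\mathsf P\{y_x\ge\tfrac12\mid\sigma_x\ne1\}\to0. \tag{14}$$

Changing one $\sigma_x$, $x\in\mathcal K_i$, changes $P_j$ only at the points $x$ and $0$, and by at most $2^{-x/2}N_i^{-1/2}$. At both points, the mass of $P_j$ is at least a positive constant times $2^{-x}$. So the $\chi^2$-divergence per observation is at most $C/N_i$, and the likelihood ratio for a sample of size $N_i$ has second moment at most $e^C$. By the Cauchy–Schwarz inequality,
$$\mathsf P\{y_x\ge\tfrac12\mid\sigma_x=1\}\le C\,\mathsf P\{y_x\ge\tfrac12\mid\sigma_x\ne1\}^{1/2}.$$
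Together with (14) and Jensen's inequality, this shows that the number $n_i$ of points $x\in\mathcal S_i$ with $y_x\ge1/2$ is $o_P(i)$. Hence
$$\sum_{\mathcal S_i}y_x\le\frac{|\mathcal S_i|}2+\Bigl(n_i\sum_{\mathcal K_i}y_x^2\Bigr)^{1/2}=\frac{|\mathcal S_i|}2+o_P(i).$$
Since $|\mathcal S_i|/i\xrightarrow{P}1/2$, this contradicts the first relation in (13). ∎
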